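# A direct proof of the prediction rate for multiple imputation in the functional linear model with partially observed covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crambes, Daayeb, Gannoun and Henchiri gave a prediction rate for functional principal component regression when the covariate is reconstructed from fragments and the missing responses are imputed $q$ times. We prove this rate, and a sharper one, without using earlier rates for imputation or reconstruction. We work in their setting of bounded data, polynomial eigenvalues and gaps, and bounded extrapolated eigenfunctions, and we make three requirements explicit. The spectral constants are common to all observation windows. The covariance is estimated as in the framework of Kneip and Liebl, with some complete curves and a suitable bandwidth. The bound on the number of missing responses holds almost surely, or at least in conditional mean. The stated factor $1/q$ is obtained for fixed and moderately growing $q$; it cannot hold for arbitrary $q$.

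## 1 Introduction

Regression of a scalar on a curve is one of the basic problems of functional data analysis (Ramsay and Silverman, 2005). In the functional linear model,
$$Y_i=\alpha+\langle\theta,X_i\rangle+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
the $X_i$ are independent copies of a centered random element $X$ of $L^2(\mathcal I)$, where $\mathcal I$ is a compact interval, and $\theta\in L^2(\mathcal I)$. The errors are i.i.d., centered and independent of the curves. We write $\gamma$ and $\Gamma$ for the covariance function and operator of $X$.

Both variables may be incomplete. Kraus (2015) and Kneip and Liebl (2020) study the completion of partially observed curves, and Wang et al. (2022) study regression on such curves. Crambes and Henchiri (2019) treat missing responses. The two problems are combined by Crambes et al. (2020) for deterministic imputation and by Crambes et al. (2022) for multiple imputation.

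Our objective is a simpler proof of Theorem 4.2 of the last paper. The only proof we know takes its leading term from the main result of Crambes et al. (2020), which in turn builds on the reconstruction theory of Kneip and Liebl. We replace this whole chain. One inequality for principal component regression, applied twice, handles imputation and prediction. Two lemmas, proved here, handle reconstruction. No eigenfunction has to be compared with its estimate, and no perturbation expansion is needed.

The tools have earlier sources. Comparing regularized empirical and population norms is standard in kernel learning. The closest use is by Hucker and Wahl (2022), for principal component regression with complete data. Lemma 5.1 adapts the classical proof that Lipschitz functions of operators are Lipschitz in Hilbert–Schmidt norm (see Kittaneh, 1985). Lemma 5.2 combines the resampling idea of algorithmic stability (Bousquet and Elisseeff, 2002) with a standard random-sign argument (Kahane, 1985).

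Sections 2 and 3 define the procedure, Section 4 states the results, and Section 5 contains the proof.

## 2 Reconstruction of the partially observed covariate

The curve $X_i$ is observed on a random window $O_i\subseteq\mathcal I$, with measurement points $t_{i1},\dots,t_{ip}$, and is missing on $M_i=\mathcal I\setminus O_i$. The windows are i.i.d. The *design*, meaning all windows and measurement points, is independent of the curves and errors. The covariance is estimated by a symmetric linear smoother
$$\hat\gamma(s,t)=\sum_{i=1}^n\sum_{j\ne l}w_{ijl}(s,t)\,X_i(t_{ij})X_i(t_{il}), \tag{2.1}$$
whose weights depend only on the design. The local linear estimator for centered curves has this form.

Let $k=k_n$ be the truncation level. If a compact self-adjoint operator $A$ has largest eigenvalues $\mu_1(A)\ge\dots\ge\mu_k(A)>0$, with orthonormal eigenvectors $e_j$, put
$$A^\dagger=\sum_{j\le k}\mu_j(A)^{-1}\,e_j\otimes e_j .$$
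For a symmetric kernel $g\in L^2(\mathcal I^2)$ and a window $O$, let $G_g:L^2(O)\to L^2(O)$ and $C_g:L^2(O)\to L^2(M)$ be the integral operators with kernel $g$. Define
$$X^g=X^O\ \text{ on }O,\qquad X^g=C_gG_g^\dagger X^O\ \text{ on }M. \tag{2.2}$$
The Kneip–Liebl reconstruction is $X_i^\star=X_i^{\hat\gamma}$. As in formula (2.1) of Crambes et al. (2022), the restriction $X^O$ is treated as known here, so inner products on $O$ are exact.

We denote the eigenpairs of $G_\gamma$ by $(\lambda_j^O,\phi_j^O)$. The extrapolated eigenfunctions are $\tilde\phi_j^O(s)=\int_O\gamma(s,t)\phi_j^O(t)\,dt/\lambda_j^O$ for $s\in\mathcal I$.

## 3 Multiple regression imputation

Let $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise, and let $m_n=\sum_i(1-\delta_i)$. The units $(X_i,O_i,Y_i,\delta_i)$ are independent. The conditional law of $\delta_i$ may depend on $i$ and $n$. We write $P_nf=n^{-1}\sum_if_i$ and
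$$A_1=P_n\,\delta\,X^\star\otimes X^\star,\qquad A_2=P_n\,X^\star\otimes X^\star .$$

### 3.1 Imputation

The units with an observed response give
$$\tilde\alpha=P_n\delta Y/P_n\delta,\qquad \tilde\theta=A_1^\dagger P_n\delta YX^\star .$$
Normalizing by $n-m_n$ instead of $n$ would give the same $\tilde\theta$. The residuals of these units are standardized by their root mean square and then centered. Independent draws $\varepsilon_i^{(w)}$ from the resulting values produce the completed responses
$$Y_i^{(w)}=\delta_iY_i+(1-\delta_i)\big(\tilde\alpha+\langle\tilde\theta,X_i^\star\rangle+\varepsilon_i^{(w)}\big),\qquad w=1,\dots,q .$$
Given the data, the draws are centered and have variance at most one.

### 3.2 Prediction

Each completed sample gives $\hat\alpha^{(w)}=P_nY^{(w)}$ and $\hat\theta^{(w)}=A_2^\dagger P_nY^{(w)}X^\star$, and the $q$ predictions are averaged. Let a bar denote the average over $w$. By linearity,
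$$\hat Y_{new}=\hat\alpha+\langle\hat\theta,X^\star_{new}\rangle,\qquad \hat\alpha=P_n\bar Y,\qquad \hat\theta=A_2^\dagger P_n\bar YX^\star .$$
The prediction error is
$$\mathcal E_n=E^\star\big(\hat Y_{new}-\alpha-\langle\theta,X^\star_{new}\rangle\big)^2,$$
where $E^\star$ integrates over an independent copy $(X_{new},O_{new})$ of $(X,O)$.

## 4 Theoretical results

### 4.1 Assumptions

**(B.1)** There are $a>1$ and $c_1,c_2>0$ such that, for almost every window $O$ and all $j$,
$$c_1j^{-a}\le\lambda_j^O\le c_2j^{-a},\qquad \lambda_j^O-\lambda_{j+1}^O\ge c_1j^{-a-1},\qquad \|\tilde\phi_j^O\|_\infty\le c_2 .$$

**(B.2)** $p\asymp n^\eta$ with $0<\eta\le1/2$, and $k\asymp p^{1/(a+2)}$.

**(B.3)** $\|X\|$ and $|Y|$ are almost surely bounded.

**(B.4)** $P(O=\mathcal I)>0$ and $\|\hat\gamma-\gamma\|_{L^2(\mathcal I^2)}=O_p(1/p)$.

**(B.5)** For some numbers $\rho_n\le1/2$, almost surely $E(m_n\mid X_i,O_i,Y_i,\ i\le n)\le n\rho_n$.

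Assumptions (B.1)–(B.3) are (A.1)–(A.3) and (A.6) of Crambes et al. (2022), with the tuning of their theorem. Their constants are indexed by $O$, while their conclusion has a single exponent. We take the exponent and the constants to be common to the windows that occur, and claim nothing without this uniformity.

Assumption (B.4) replaces their smoothing conditions (A.4) and (A.5). It comes from the framework of Kneip and Liebl (2020), on which their result rests. That framework includes complete curves with positive probability, positive design densities, second-order smoothness and second-order kernels. In it, Theorem 4.1 of Kneip and Liebl gives, for the local linear estimator with bandwidth $h$,
$$\|\hat\gamma-\gamma\|_\infty=O_p\big(h^2+(np^2h^2)^{-1/2}+n^{-1/2}\big),$$
apart from the error of estimating the mean, which is known here. For the optimal $h\asymp(np^2)^{-1/6}$ and $\eta\le1/2$, this is $O_p(1/p)$. Some such specification is necessary: (A.4) alone allows $np^2h^2\to0$, and the smoother is then undefined on most of $\mathcal I^2$.

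Finally, Crambes et al. assume
$$m_n=O\big(n^{1-\eta(a+3)/(4(a+2))}\big)=O\big(nk^{-(a+3)/4}\big). \tag{4.1}$$
As an almost sure bound with a nonrandom constant, this implies (B.5), for large $n$, with $\rho_n=O(k^{-(a+3)/4})$. Assumption (B.5) also covers every mechanism whose conditional probability of nonresponse is at most $\rho_n$. Remark 4.4 explains why (4.1) cannot simply be read in probability.

### 4.2 Asymptotic result

**Theorem 4.1.** *Under (B.1)–(B.5), the estimators are well defined with probability tending to one and, for every sequence $q=q_n\ge1$,*
$$\mathcal E_n=O_p\big(k^{1-a}+\rho_n^2\big).$$

Theorem 4.2 of Crambes et al. (2022) follows.

**Corollary 4.2.** *Assume (B.1)–(B.4) and (4.1), or more generally (B.1)–(B.5) with $\rho_n=O(k^{-(a+3)/4})$. For every fixed $q$, and also whenever $q=O(k^{\min\{2,(a-1)/2\}})$,*
$$\mathcal E_n=O_p\left(\frac{n^{-\eta(a-1)/(2(a+2))}}{q}+\frac{n^{\eta/(a+2)}}{q(n-m_n)}\right). \tag{4.2}$$

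Indeed, Theorem 4.1 gives the order $k^{-(a-1)/2}\big(k^{-(a-1)/2}+k^{-2}\big)$. This is $O(k^{-(a-1)/2}/q)$, which is the first term of (4.2).

**Remark 4.3.** The bound (4.2) cannot hold for all sequences $q_n$. When nothing is missing, the predictor does not depend on $q$, and $\mathcal E_n\ge(P_nY-\alpha)^2$. This is not $o_p(1/n)$ if $\operatorname{Var}Y>0$, whereas the rate in (4.2) is $o(1/n)$ for $q=n$.

**Remark 4.4.** If nonresponse may depend arbitrarily on $X$ and $n$, an $O_p$ version of (4.1) is not sufficient. Take complete curves $X=\pm\sqrt2\cos(\pi J\,\cdot)$ on $[0,1]$, with an independent fair sign and $P(J=j)\propto j^{-3}$. Then (B.1) holds with $a=3$. Put $\delta=\mathbf 1\{J<k\}$. We have $m_n=O_p(nk^{-2})$, which is within (4.1). However, $A_1$ has rank less than $k$, so $\tilde\theta$ does not exist.

## 5 Proof of Theorem 4.1

The symbol $\lesssim$ hides a constant, and $\lesssim_p$ hides a factor $O_p(1)$. These factors are uniform over units, windows and test vectors. Put $\tau=k^{-a}$. By (B.1) and (B.2), dropping the superscript $O$,
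$$p\asymp \frac{k^2}{\tau},\qquad \frac1{\sqrt n}\lesssim\frac{\tau}{k^2},\qquad \sum_{j>k}\lambda_j\lesssim k\tau,\qquad \sum_j\frac{\lambda_j}{\lambda_j+\tau}\lesssim k. \tag{5.1}$$
We compare $X^\star$ with the reconstruction based on the true covariance, writing
$$V=X^\gamma,\qquad D=X^\star-V,\qquad U=Y-\langle\theta,V\rangle .$$

### 5.1 The reconstructed curves

For fixed $\Lambda>0$, let $\mathcal B$ be the set of symmetric kernels with $\|g-\gamma\|\le\Lambda/p$ in $L^2(\mathcal I^2)$. Constants may depend on $\Lambda$.

**Lemma 5.1.** *Assume (B.1)–(B.3) and let $n$ be large. Then $\|V\|+|U|\lesssim\sqrt k$. Moreover, there is $\ell=\ell_n(X,O)$ with $E(\ell^2\mid O)\lesssim\tau$ such that*
$$\|X^g-X^{g'}\|\lesssim p\,\|g-g'\|\,\ell\qquad\text{for all }g,g'\in\mathcal B .$$

*Proof.* Put $G=G_g$, $G'=G_{g'}$, $S=G_\gamma+\tau$ and $d=\|g-g'\|$. Take orthonormal eigenbases $(\mu_i,e_i)$ of $G$ and $(\mu'_j,e'_j)$ of $G'$, with the $k$ largest eigenvalues listed first. By Weyl's inequality these are at least $\lambda_k-\Lambda/p$, and all the others lie in $[-\Lambda/p,\lambda_{k+1}+\Lambda/p]$. Note that $\Lambda/p=o(\tau/k)$.

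In these two bases, $G-G'$ has entries $(\mu_i-\mu'_j)\langle e_i,e'_j\rangle$, while $(G+\tau)(G^\dagger-G'^\dagger)(G'+\tau)$ has entries
$$(\mu_i+\tau)(\mu'_j+\tau)\left(\frac{\mathbf 1_{i\le k}}{\mu_i}-\frac{\mathbf 1_{j\le k}}{\mu'_j}\right)\langle e_i,e'_j\rangle ,$$
where a fraction with zero numerator is zero. The coefficient vanishes if $i,j>k$. Its modulus is $\lesssim|\mu_i-\mu'_j|$ if $i,j\le k$. In the mixed cases it is $\lesssim\tau\lesssim k|\mu_i-\mu'_j|$, by the gap condition. Summing squares, the second operator has Hilbert–Schmidt norm $\lesssim kd$. Since $\|S(G+\tau)^{-1}\|\le2$, and likewise for $G'$, we get
$$\|S(G^\dagger-G'^\dagger)S\|\lesssim kd,\qquad \|G^\dagger S\|\lesssim1 .$$

Next, $C_\gamma\phi_j=\lambda_j\tilde\phi_j$ on $M$, and $C_\gamma$ vanishes on $\ker G_\gamma$. Hence
$$\|C_{g'}S^{-1}\|\lesssim\Big(\sum_j\frac{\lambda_j^2}{(\lambda_j+\tau)^2}\Big)^{1/2}+\frac{\Lambda}{p\tau}\lesssim\sqrt k .$$
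Taking $g=g'=\gamma$ gives $\|C_\gamma G_\gamma^\dagger\|\lesssim\sqrt k$, which proves the first claim. For the second, the two curves agree on $O$, and on $M$
$$X^g-X^{g'}=\Big[(C_g-C_{g'})\,G^\dagger S+C_{g'}S^{-1}\cdot S(G^\dagger-G'^\dagger)S\Big]S^{-1}X^O .$$
The bracket has norm $\lesssim k^{3/2}d$. Take $\ell=k^{3/2}p^{-1}\|S^{-1}X^O\|$. By (5.1),
$$E(\ell^2\mid O)=\frac{k^3}{p^2}\sum_j\frac{\lambda_j}{(\lambda_j+\tau)^2}\lesssim\frac{k^4}{p^2\tau}\asymp\tau .\qquad\square$$

The variable $U$ need not be small, but it is nearly uncorrelated with $X^O$. This is the truncated form of the orthogonality in Kneip and Liebl (2020, Theorem 2.3), and we check it directly. Given $O$, let $\Pi$ be the orthogonal projection, among square integrable random variables, onto the closed span of the scores $\xi_j=\langle X^O,\phi_j\rangle$. Since $E(\xi_jX\mid O)=\lambda_j\tilde\phi_j$,
$$\Pi\langle u,X\rangle-\langle u,V\rangle=\sum_{j>k}\xi_j\int_Mu\,\tilde\phi_j .$$
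The right side has conditional second moment $\lesssim k\tau\|u\|^2$. For $u=\theta$ the left side is $\Pi U$. Therefore, for $u\in L^2(\mathcal I)$ and $v\in L^2(O)$,
$$E\langle u,V\rangle^2\lesssim\langle\Gamma u,u\rangle+k\tau\|u\|^2,\qquad EU^2\lesssim1, \tag{5.2}$$
$$\big|E(U\langle v,X^O\rangle\mid O)\big|\lesssim\sqrt{k\tau}\;E(\langle v,X^O\rangle^2\mid O)^{1/2}. \tag{5.3}$$

The next lemma deals with the fact that $\hat\gamma$ is computed from the curves it reconstructs.

**Lemma 5.2.** *Under (B.1)–(B.4), $\|P_nUD\|=O_p(\tau\sqrt k)$.*

*Proof.* Split the sample into blocks $b$ of size $\asymp\sqrt n$. Let $X'_i$ be independent copies of the curves. Let $\hat\gamma_b$ be (2.1) with $X'_i$ in place of $X_i$ for $i\in b$, and put $d_b=\hat\gamma-\hat\gamma_b$. By (2.1), $\sum_bd_b$ is the difference of two copies of $\hat\gamma$, so it is $O_p(1/p)$.

Exchanging $X_i$ and $X'_i$ within block $b$ changes the sign of $d_b$ alone. Thus $\sum_bd_b$ has the law of $\sum_b\sigma_bd_b$, where the $\sigma_b$ are independent fair signs. Given the $d_b$, the squared norm of this sum has mean $s=\sum_b\|d_b\|^2$ and second moment at most $3s^2$. By the Paley–Zygmund inequality it is at least $s/2$ with probability at least $1/12$. Hence
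$$\sum_b\|d_b\|^2=O_p(p^{-2}).$$
In particular, for $\Lambda$ large, $\hat\gamma$ and all the $\hat\gamma_b$ lie in $\mathcal B$ with probability arbitrarily close to one. On that event write, for $i\in b$,
$$D_i=\big(X_i^{\hat\gamma}-X_i^{\hat\gamma_b}\big)+\big(X_i^{\hat\gamma_b}-V_i\big).$$

By Lemma 5.1 and Cauchy–Schwarz, the first terms contribute to $\|P_nUD\|$ at most a constant times
$$\sqrt k\,(P_n\ell^2)^{1/2}\Big(\frac{p^2}{\sqrt n}\sum_b\|d_b\|^2\Big)^{1/2}\lesssim_p\sqrt{k\tau}\,n^{-1/4}\lesssim\tau\sqrt k .$$

The second terms contribute a weighted average of
$$T_b=\mathbf 1\{\hat\gamma_b\in\mathcal B\}\,|b|^{-1}\sum_{i\in b}U_i\big(X_i^{\hat\gamma_b}-V_i\big).$$
Condition on the design, the copies, and the curves outside $b$. Then $\hat\gamma_b$ is fixed, the summands are independent, and $X_i^{\hat\gamma_b}-V_i$ is linear in the observed part of $X_i$. By (5.3) and Lemma 5.1, each summand has a mean of norm $\lesssim\tau\sqrt k$ and a second moment $\lesssim k\tau$. So $E\|T_b\|^2\lesssim k\tau^2+k\tau/\sqrt n\lesssim k\tau^2$, and Markov's inequality concludes. $\square$

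### 5.2 One inequality for both regressions

We shall use three simple facts.

**(a)** By Lemma 5.1 and (B.4), $\|D\|\lesssim_p\ell$ for all curves simultaneously, including the new one. So $P_n\|D\|^2+E^\star\|D_{new}\|^2\lesssim_p\tau$.

**(b)** For $f=f(X,O,Y)\ge0$, we have $E\,P_n(1-\delta)f\le\rho_nEf$. Indeed, the variables $\pi_i=P(\delta_i=0\mid X_i,O_i,Y_i)$ are independent, so (B.5) gives $\sum_i\operatorname{ess\,sup}\pi_i\le n\rho_n$.

**(c)** By Chebyshev's inequality, an average of $n$ independent Hilbert-valued variables of norm $\lesssim k$ is within $O_p(k/\sqrt n)=o_p(\tau)$ of its mean. This includes operators such as $V\otimes V$, in Hilbert–Schmidt norm.

Define a norm and its dual by
$$N(u)^2=E\langle u,V\rangle^2+\tau\|u\|^2,\qquad \|z\|_*=\sup_{N(u)\le1}\langle z,u\rangle\le\|z\|/\sqrt\tau .$$
By (b), the mean of $P_n\delta\langle u,V\rangle^2$ is at least $\frac12E\langle u,V\rangle^2$. Use (c) to pass between means and averages, and (a) to pass between $V$ and $X^\star$. This gives
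$$\langle A_2u,u\rangle+E^\star\langle u,X^\star_{new}\rangle^2\ \lesssim_p\ N(u)^2\ \lesssim_p\ \langle A_1u,u\rangle+\tau\|u\|^2 . \tag{5.4}$$

We also have $A_1\le A_2$ and
$$\tau\lesssim_p\mu_k(A_1)\le\mu_k(A_2)\lesssim_p k\tau . \tag{5.5}$$
The upper bound follows from (5.4), (5.2) and the min–max principle. For the lower bound, complete curves are not modified, so $A_1\ge P_n\delta\,\mathbf 1\{O=\mathcal I\}X\otimes X$. By (b), the mean of this operator is at least $\frac12P(O=\mathcal I)\,\Gamma$, and (c) applies. In particular, the estimators exist with probability tending to one.

We claim that, for $A\in\{A_1,A_2\}$ and every $z\in L^2(\mathcal I)$,
$$N(A^\dagger z-\theta)\lesssim_p\|z-A\theta\|_*+\sqrt{k\tau}. \tag{5.6}$$
Write $A^\dagger z-\theta=v-v'$, where $v=A^\dagger(z-A\theta)$ and $v'=\theta-A^\dagger A\theta$. The vector $v$ lies in the span of the first $k$ eigenvectors of $A$, and $v'$ is the component of $\theta$ orthogonal to that span. By (5.4) and (5.5),
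$$N(v)^2\lesssim_p\langle Av,v\rangle=\langle z-A\theta,v\rangle\le\|z-A\theta\|_*\,N(v),$$
$$N(v')^2\lesssim_p(\mu_k(A)+\tau)\|\theta\|^2\lesssim_p k\tau .$$
This proves (5.6).

### 5.3 Imputation and prediction

Put $r=\sqrt{k\tau}+\rho_n$. For any real numbers $f_i$, and for $F\in\{1,U\}$,
$$\|P_nfX^\star\|_*\lesssim_p(P_nf^2)^{1/2},\qquad \|P_nUX^\star\|_*\lesssim_p r,\qquad \|P_n(1-\delta)FX^\star\|_*\lesssim_p r. \tag{5.7}$$
The first bound is Cauchy–Schwarz with (5.4). For the other two, split $X^\star=V+D$.

- The means of $P_nUV$ and $P_n(1-\delta)FV$ have dual norms $\lesssim\sqrt{k\tau}$ and $\lesssim\rho_n$, by (5.3) and by (b) with (5.2), respectively. By (c), the deviations from these means have dual norm $o_p(\sqrt\tau)$.
- Lemma 5.2 gives $\|P_nUD\|_*\lesssim_p\sqrt{k\tau}$. By (a) and (b), $\|P_n(1-\delta)FD\|_*\lesssim_p\tau^{-1/2}P_n(1-\delta)|F|\ell\lesssim_p\rho_n$.

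*The first regression.* Since $Y-\langle\theta,X^\star\rangle=U-\langle\theta,D\rangle$,
$$R:=P_n\delta YX^\star-A_1\theta=P_nUX^\star-P_n(1-\delta)UX^\star-P_n\delta\langle\theta,D\rangle X^\star .$$
By (5.7) and (a), $\|R\|_*\lesssim_p r$. Then (5.6) and (5.4) give
$$P_n\langle\tilde\theta-\theta,X^\star\rangle^2\lesssim_pN(\tilde\theta-\theta)^2\lesssim_p r^2 . \tag{5.8}$$

*The second regression.* By the definition of $\bar Y$,
$$P_n\bar YX^\star-A_2\theta=R+P_n(1-\delta)\big(\tilde\alpha+\langle\tilde\theta-\theta,X^\star\rangle+\bar\varepsilon\big)X^\star .$$
The number $\tilde\alpha$ is bounded by (B.3). So (5.7) and (5.8) bound the terms containing $\tilde\alpha$ and $\tilde\theta-\theta$ by $O_p(r)$ in dual norm. The draws are conditionally independent and centered, so
$$E\big(\|P_n(1-\delta)\bar\varepsilon X^\star\|_*^2\mid\text{data}\big)\le\frac{P_n\|X^\star\|^2}{\tau nq}\lesssim_p\frac{k}{\tau n}\lesssim\tau .$$
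A second application of (5.6) gives $N(\hat\theta-\theta)\lesssim_p r$.

*The intercept.* We have
$$\hat\alpha-\alpha=(P_nY-\alpha)+P_n(1-\delta)\bar\varepsilon+P_n(1-\delta)(\tilde\alpha-U)+P_n(1-\delta)\big(\langle\theta,D\rangle+\langle\tilde\theta-\theta,X^\star\rangle\big).$$
The first two terms are $O_p(n^{-1/2})$. The third is $O_p(\rho_n)$ by (b) and (5.2). The last is $O_p(r)$ by (a) and (5.8).

Finally, (5.4) yields
$$\mathcal E_n\le2(\hat\alpha-\alpha)^2+2E^\star\langle\hat\theta-\theta,X^\star_{new}\rangle^2\lesssim_p r^2\lesssim k^{1-a}+\rho_n^2 .\qquad\square$$
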